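# A data-processing inequality for nested sampling errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skilling's formula for the error in nested sampling (NS) is a Kullback–Leibler divergence. It therefore predicts that integrating out a nuisance parameter never makes the evidence less accurate. We ask whether the true error has this property, and prove that it does. First, neither the variance over repeated runs nor the average of Keeton's single-run variance can decrease when the posterior of $-\ln X$ moves deeper. Second, with unbiased weights the same holds for every convex loss, every integrable likelihood and every number of iterations. If the number of live points varies, it holds if and only if none is ever discarded. Third, with these weights no convex loss increases as a run is prolonged, even in problems for which the usual error estimates diverge. We give consequences for noisy likelihoods, additional data and the effective sample size.

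## I. Introduction

Nested sampling (NS; [1]) estimates the evidence for a model with likelihood $L\ge0$ and prior $\pi$,

$$Z=\int L(\Theta)\,\pi(\Theta)\,d\Theta=\int_0^1L(X)\,dX. \tag{1}$$

Here $X$ is the prior volume enclosed by a likelihood contour and $L(X)$ is the non-increasing rearrangement of the likelihood. We assume only that $0<Z<\infty$. We take draws from the constrained prior to be exact, and break ties with independent uniform labels.

The algorithm repeatedly removes the worst of a set of live points. Let $m_k$ be the number of live points just before the $k$th removal. We let it vary, as in dynamic NS [2], following a schedule $m_1,\dots,m_K$ that is fixed in advance and has $m_K=1$. After the $k$th removal we reach $m_{k+1}$ by drawing new points or, if $m_{k+1}<m_k-1$, by discarding survivors at random. The depths $Y_k=-\ln X_k$ of the dead points and the estimate of the evidence are

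$$Y_k=\sum_{i=1}^k\frac{\xi_i}{m_i},\qquad \hat Z=\sum_{k=1}^Kw_kL(X_k), \tag{2}$$

where the $\xi_i$ are independent unit exponentials and the $w_k\ge0$ are fixed weights.

A *standard run* makes $N$ replacements with $M\ge2$ live points and then removes the remaining live points one by one. Thus $K=N+M$, and

$$w_k=(1-\theta)\theta^{k-1}\quad(k\le N),\qquad w_k=\theta^N/M\quad(k>N). \tag{3}$$

Skilling [1] takes $\theta=e^{-1/M}$, and the mean compression used by Keeton [3] gives $\theta=M/(M+1)$. The choice $\theta=1-1/M$ removes the bias [4–6]. It is a special case of the *unbiased weights*

$$w_k=\frac1{m_k}\prod_{i<k}\Big(1-\frac1{m_i}\Big). \tag{4}$$

Skilling estimated the relative variance of $\hat Z$ by $D_{\rm KL}/M$, where $D_{\rm KL}$ is the divergence of the posterior from the prior. Keeton found a different formula from the moments of the volumes. Chopin and Robert [7] obtained the variance as $M\to\infty$. Walter [5] obtained it for an infinite run with unbiased weights, and showed that it never exceeds that of simple Monte Carlo with $M$ samples. Fowlie et al. [8] explained why Skilling's and Keeton's formulae usually agree: both are led by the posterior mean of $-\ln X$. They also found problems in which the formulae separate, and in which they diverge as $N$ grows.

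The agreement raises a question. The divergence $D_{\rm KL}$ obeys the data-processing inequality, so it cannot increase when a parameter is integrated out. Does the actual error obey it too? More generally, is a problem whose posterior lies deeper in $-\ln X$ always harder? The Rao–Blackwell theorem does not settle this. The two runs sort their points by different likelihoods, so one estimate is not obtained by conditioning the other. Indeed, for some schedules the answer is no.

The closest results that we know are the following. Andrieu and Vihola [9] proved that likelihood noise that is larger in the convex order makes pseudo-marginal MCMC less efficient. Goc and Flamich [10] proved convexity of the channel simulation divergence, which in the present notation equals the leading term $\langle-\ln X\rangle-1$ of Ref. [8]. Convex comparisons of ordered samples such as the dead points appear in Refs. [11, 12], but they assume that the individual order statistics, or the first of them, are already ordered. That fails here, since marginalisation tends to raise the likelihood of the worst live point and lower that of the best.

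In Section II we define depth. We treat second moments in Section III and arbitrary convex losses, our main result, in Section IV. Section V concerns the length of the run and Section VI gives examples. We write $\mathbb E$ for averages over runs, $\langle\cdot\rangle$ for posterior averages, and $R=\hat Z/Z$.

## II. Depth of the posterior

Following Ref. [8], we work with $y=-\ln X$. Let

$$Q(y)=\frac{L(e^{-y})}{Z},\qquad p(y)=e^{-y}Q(y),\qquad S(y)=\int_y^\infty p(t)\,dt. \tag{5}$$

Then $Q$ is non-decreasing, $p$ is the posterior density of $y$, and $R=\sum_kw_kQ(Y_k)$. We say that problem $B$ is *deeper* than problem $A$, written $A\preceq B$, if

$$S_A(y)\le S_B(y)\quad\text{for all }y\ge0. \tag{6}$$

Equivalently, $\int\chi\,p_A\,dy\le\int\chi\,p_B\,dy$ for every non-decreasing $\chi\ge0$. The two problems may have different parameters, priors and evidences.

Among regions of a given prior volume, a likelihood contour encloses the most posterior mass. That is,

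$$S(y)=\max\Big\{\frac1Z\int fL\,\pi\,d\Theta\ :\ 0\le f\le1,\ \int f\,\pi\,d\Theta=e^{-y}\Big\}. \tag{7}$$

Two familiar operations are therefore ordered by depth.

- **Marginalisation.** Let $L_A(\Theta)=\int L_B(\Theta,\eta)\,\pi(\eta\,|\,\Theta)\,d\eta$. Any $f(\Theta)$ allowed in Eq. (7) for $A$ is allowed for $B$ and gives the same value. Hence $A\preceq B$.
- **Tempering.** Let $L_A=L_B^\beta$ with $0<\beta<1$. Then $p_B/p_A\propto Q_B^{1-\beta}$ is non-decreasing on the common support. Hence $A\preceq B$, whether or not there are phase transitions.

In fact Eq. (6) is Blackwell's order [13] for the pair formed by the prior and the posterior, which is the order behind the data-processing inequality.

In the continuum limit, the expansion of Keeton's formula in Ref. [8] reads

$$V=-1+\langle y\rangle+\int p^2\,dy-\int S(1-S)\,dy=\int(S-p)^2\,dy, \tag{8}$$

where $V$ stands for $M\sigma_Z^2/Z^2$ and $\int p^2\,dy=M/n_{\rm eff}$. We take the last form as the definition of $V$. The leading term clearly grows with depth. Both corrections, however, can move the other way, as we show in Section VI. Monotonicity thus cannot be read off term by term.

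## III. Second moments

In this section we take an infinite standard run, with $w_k=(1-\theta)\theta^{k-1}$ for all $k$. We write the likelihood as a mixture of steps, $L(X)/Z=\nu((X,1])$ for almost every $X$, where $\nu$ is a measure on $(0,1]$. Then

$$\int x\,\nu(dx)=1,\qquad S(-\ln u)=\int\min(u,x)\,\nu(dx). \tag{9}$$

Let $f\ge0$ be continuous and concave on $[0,1]$, with $f(0)=0$ and $f'(1)$ finite. It can be written as $f(x)=f'(1)\,x+\int\min(u,x)\,\rho(du)$, where $\rho=-f''\ge0$. By Eq. (9), $A\preceq B$ implies $\int f\,d\nu_A\le\int f\,d\nu_B$. If a symmetric kernel $\kappa(x,x')$ has these properties in each variable separately, we may apply this twice to get

$$\iint\kappa\,d\nu_A\,d\nu_A\le\iint\kappa\,d\nu_A\,d\nu_B\le\iint\kappa\,d\nu_B\,d\nu_B. \tag{10}$$

It remains to identify the kernels. The number $n(y)$ of dead points with depth at most $y$ is a Poisson process of rate $M$, and

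$$R=\int\theta^{\,n(-\ln x)}\,\nu(dx). \tag{11}$$

For $x'\le x$, define

$$\kappa_{abc}(x,x')=\kappa_{abc}(x',x)=x'^{\,c}\,(x^a-x^b). \tag{12}$$

We show in Appendix A that Eq. (10) applies to this kernel if $0<a<b\le c\le1$ and $a+b\ge1$.

**Repeated runs.** Put $c=M(1-\theta)$. Independence of the Poisson increments gives $\mathbb E\,\theta^{n(-\ln x)}=x^c$ and, for $x'\le x$,

$$\mathbb E\,\theta^{\,n(-\ln x)+n(-\ln x')}=x^{M(1-\theta^2)}(x'/x)^c=x'^{\,c}x^{c\theta}.$$

Hence $\operatorname{Var}R=\iint\kappa_{abc}\,d\nu\,d\nu$ with $a=c\theta$ and $b=c$. For $\theta=1-1/M$ this is Walter's formula [5]. The conditions on $a,b,c$ hold whenever $M\ge2$ and $1-1/M\le\theta\le M/(M+1)$, which covers all three choices in Section I.

**A single run.** Keeton's $\sigma_Z^2$ is the variance of $\sum_kL(X_k)(X^*_{k-1}-X^*_k)$, with the likelihoods held fixed and the volumes $X_k^*$ simulated afresh. This sum equals $Z\int X^*_{n(-\ln x)}\,\nu(dx)$. With $c=M/(M+1)$ and $j\le k$,

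$$\operatorname{Cov}(X_j^*,X_k^*)=\Big[\Big(\frac{M}{M+2}\Big)^j-c^{2j}\Big]c^{\,k-j}.$$

We set $j=n(-\ln x)$ and $k=n(-\ln x')$ and average over the run. This gives $\mathbb E\sigma_Z^2/Z^2=\iint\kappa_{abc}\,d\nu\,d\nu$ with $a=cM/(M+2)$ and $b=c^2$. The conditions hold for $M\ge3$.

**Many live points.** By Eq. (9), $S(y)-p(y)=\int_{x\le e^{-y}}x\,\nu(dx)$. Thus $V$ has the kernel $-xx'\ln\max(x,x')$, as in Ref. [7]. Appendix A covers this kernel too.

We identify each variance with its double integral, which may be infinite. For the stated ranges of $M$ and $\theta$ we have shown that

$$\boxed{A\preceq B\ \Longrightarrow\ \operatorname{Var}R_A\le\operatorname{Var}R_B,\qquad\frac{\mathbb E\sigma^2_{Z,A}}{Z_A^2}\le\frac{\mathbb E\sigma^2_{Z,B}}{Z_B^2},\qquad V_A\le V_B.} \tag{13}$$

## IV. Convex losses

Variances describe heavy-tailed problems poorly, and real runs are finite. We now return to a finite schedule and compare whole distributions. Suppose that for $1\le k<K$,

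$$m_{k+1}\ge m_k-1, \tag{14}$$

$$m_{k+1}w_{k+1}\ge(m_k-1)\,w_k. \tag{15}$$

The first condition says that no live point is discarded. It allows points to be added at any stage, and to be replaced in batches. The second holds with equality for the unbiased weights. For a standard run, Eq. (14) always holds, and Eq. (15) holds whenever $\theta\ge1-1/M$.

Let $A\preceq B$, and compute $R_A$ and $R_B$ from the same depths $Y_k$. Fix $r\ge0$ and let $g$ be the indicator of the event $R_A>r$. It is a non-decreasing function of each $Y_k$. In Appendix B we construct, for any such $g$, a function $\chi\ge0$ satisfying

$$\mathbb E\Big[g\sum_kw_kF(Y_k)\Big]=\int_0^\infty\chi(y)\,e^{-y}F(y)\,dy\quad\text{for all }F\ge0. \tag{16}$$

The key step, also in Appendix B, is that Eqs. (14) and (15) make $\chi$ non-decreasing. With unbiased weights, $\chi(y)$ can be thought of as the probability that $R_A>r$ given that one marked initial live point has depth $y$.

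Taking $F=Q_A$ and then $F=Q_B$, we obtain

$$\mathbb E[gR_A]=\int\chi\,p_A\,dy\le\int\chi\,p_B\,dy=\mathbb E[gR_B].$$

Therefore

$$\mathbb E(R_A-r)_+=\mathbb E[g\,(R_A-r)]\le\mathbb E[g\,(R_B-r)]\le\mathbb E(R_B-r)_+. \tag{17}$$

The passage from Eq. (17) to general losses is standard [14]. By a *convex loss* we mean a convex function $\phi$ on $[0,\infty)$ that is finite on $(0,\infty)$ and has $\phi(0)=\phi(0+)$, possibly infinite. It is an increasing limit of maxima of finitely many tangent lines. Each maximum is an affine function plus a non-negative combination of functions $(z-r)_+$.

If $\phi$ is non-decreasing, the affine part has non-negative slope and is covered by Eq. (17) with $r=0$. If the weights are unbiased, then $\mathbb ER_A=\mathbb ER_B=1$ (Appendix B) and the slope is irrelevant. Monotone convergence gives our main result. For any schedule and weights satisfying Eqs. (14) and (15),

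$$\boxed{A\preceq B\ \Longrightarrow\ \mathbb E\,\phi\big(\hat Z_A/Z_A\big)\le\mathbb E\,\phi\big(\hat Z_B/Z_B\big).} \tag{18}$$

This holds for **every convex loss** with the unbiased weights, and for **every non-decreasing convex loss** otherwise. Either side may be infinite.

With unbiased weights, the losses covered include:

- $|z-1|^q$ for every $q\ge1$;
- $-\ln z$, whose mean is the downward bias in $\ln Z$;
- $z+1/z-2$, which is symmetric in $\ln z$ and equals $\ln^2z$ to leading order.

Equivalently, by Strassen's theorem [14], $R_B$ is distributed as $R_A$ plus noise of zero conditional mean. Both runs use $K$ points. Since Eq. (18) holds schedule by schedule, it survives if we optimise the schedule for each problem separately, subject to Eq. (14) and fixed $K$.

The restriction on the schedule cannot be weakened. The unbiased weights vanish after the first $k$ with $m_k=1$, so we may suppose that $m_k\ge2$ for $k<K$. In Appendix C we take any such schedule that violates Eq. (14), even once, and construct two bounded likelihoods that violate Eq. (18). Thus, with unbiased weights,

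$$\boxed{\text{Eq. (18) holds for all }A\preceq B\text{ and all convex losses}\iff m_{k+1}\ge m_k-1\text{ for all }k<K.} \tag{19}$$

## V. Length of the run

Fowlie et al. [8] observed that the error estimates grow without bound with $N$ when $p(y)$ is a Student's $t$ or Cauchy density. For $\theta=e^{-1/M}$ or $\theta=M/(M+1)$, the estimate itself diverges in these problems. To see this, note that $\theta\ge e^{-1/M}$, so for $k\le N$,

$$w_kQ(Y_k)\ge(1-\theta)\,e^{Y_k-k/M}\,p(Y_k).$$

Almost surely $Y_k\sim k/M$, and by the law of the iterated logarithm $Y_k-k/M\ge\sqrt k/M$ infinitely often. As $p$ decays only like a power, the terms are unbounded. Hence $\hat Z\to\infty$ almost surely.

The cause is the choice of weights. With $\theta=1-1/M$, the estimate after $N$ replacements is

$$\hat Z^{(N)}=\frac1M\sum_{k=1}^N\theta^{k-1}L(X_k)+\frac{\theta^N}{M}\sum_{\rm live}L. \tag{20}$$

We use the exchangeability argument familiar from sample means [15]. Given the first $N+1$ dead points, the $M-1$ survivors and the next replacement are independent draws from the same constrained prior. Condition also on the unordered set of these $M$ points. Each is then equally likely to be the replacement, so the sum of $L$ over the survivors has mean $\theta$ times the sum over all $M$.

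The live sum in Eq. (20) consists of the $(N+1)$th dead point and these survivors. It follows that the conditional mean of $\hat Z^{(N)}$ is exactly $\hat Z^{(N+1)}$. By Jensen's inequality, for every convex loss,

$$\boxed{\mathbb E\,\phi\big(\hat Z^{(N+1)}/Z\big)\le\mathbb E\,\phi\big(\hat Z^{(N)}/Z\big).} \tag{21}$$

In particular the mean absolute error is finite and never increases, even when the variance is infinite.

The first sum in Eq. (20) increases to a limit $\hat Z^{(\infty)}$, which has mean $Z$ by Eq. (11). The mean of the second sum therefore tends to zero, and $\mathbb E|\hat Z^{(N)}-\hat Z^{(\infty)}|\to0$. As $(z-r)_+$ is Lipschitz, Eq. (18) extends to $N=\infty$, and $\hat Z^{(\infty)}$ is at least as accurate as every $\hat Z^{(N)}$. Since $\hat Z^{(0)}$ is simple Monte Carlo, this extends Walter's variance comparison [5] to all convex losses and all intermediate $N$.

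## VI. Examples

We use unbiased weights throughout, and assume Eq. (14) except in the last example.

**1. Noisy likelihoods.** Suppose that $L$ is replaced by a non-negative unbiased estimate, with the random seed treated as a parameter. The exact likelihood is a marginal of the noisy one, so the noise cannot reduce any convex loss. Likewise, the mean of $j+1$ independent estimates is the conditional mean of the average of the first $j$, given the unordered set. Averaging more estimates thus never hurts. This is the NS counterpart of the ordering in Ref. [9].

**2. Additional data.** Suppose that $L/Z=\int(L_j/Z_j)\,\rho(dj)$ for a probability measure $\rho$ and likelihoods with a common prior. Equation (7) gives $S\le\int S_j\,\rho(dj)$; the same step is used in Ref. [10]. The right-hand side belongs to the problem with $Q=\int Q_j\,\rho(dj)$. For that problem $R=\int R_j\,\rho(dj)$, with all the $R_j$ computed from the same depths. Equation (18) and Jensen's inequality give

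$$\mathbb E\,\phi(R)\le\int\mathbb E\,\phi(R_j)\,\rho(dj). \tag{22}$$

The present posterior is the average of future posteriors over the predictive distribution of new data. So, on average over that distribution, more data cannot reduce any convex loss.

Using Minkowski's inequality in place of Jensen's, we find that $\varepsilon_q[L]=(\mathbb E|\hat Z-Z|^q)^{1/q}$ obeys a triangle inequality for every $q\ge1$,

$$\varepsilon_q[L_1+L_2]\le\varepsilon_q[L_1]+\varepsilon_q[L_2]. \tag{23}$$

**3. Bounded likelihoods.** If $L\le e^dZ$, then $S(y)\le\min(1,e^{d-y})$, with equality for a step likelihood of volume $e^{-d}$. The step is therefore the worst case for all convex losses at once. For an infinite standard run it has $R=e^d(1-1/M)^n$, with $n$ Poisson of mean $Md$. This plays the role that the binomial distribution plays for bounded sample means [16].

**4. Effective sample size.** Let $A$ be a step of volume $e^{-d}$. Let $B$ be the same likelihood multiplied by $-\ln\eta$, where $\eta$ is an independent uniform nuisance parameter. For $y>d$ we have $p_A=e^{-(y-d)}$ and $p_B=(y-d)e^{-(y-d)}$. The terms in Eq. (8) are as follows.

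| Problem | $\langle y\rangle-1$ | $M/n_{\rm eff}$ | $-\int S(1-S)\,dy$ | $V$ |
|---|---|---|---|---|
| $A$ (marginalised) | $d$ | $1/2$ | $-1/2$ | $d$ |
| $B$ | $d+1$ | $1/4$ | $-3/4$ | $d+1/2$ |

Marginalising improves the evidence but halves $n_{\rm eff}$. The direction of this change is general for independent nuisance parameters. For two independent posterior draws with likelihoods $L$ and $L'$,

$$\frac M{n_{\rm eff}}=\int_0^1\frac{XL(X)^2}{Z^2}\,dX=\frac12\big\langle e^{-|\ln L-\ln L'|}\big\rangle=\int_{-\infty}^\infty\frac{|\langle L^{i\omega}\rangle|^2}{2\pi(1+\omega^2)}\,d\omega. \tag{24}$$

The second equality holds because both sides equal the prior mean of $\min(L,L')^2/2Z^2$. The third is the Fourier representation of $e^{-|t|}$. If the prior and likelihood both factorise, so does $\langle L^{i\omega}\rangle$, and each factor has modulus at most one. Integrating out such a factor thus never increases $n_{\rm eff}$.

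**5. Discarding a point.** Take the schedule $(m_1,m_2)=(3,1)$. We draw three points, record the worst, and keep one of the other two at random, so that $w=(1/3,2/3)$. Let $L_B$ take the values $0,2,12$ with equal prior probabilities. Averaging the two lower values gives $L_A$ with values $1,1,12$. Both estimates have mean $14/3$, and enumerating the 27 outcomes gives

$$\operatorname{Var}\hat Z_A=\frac{1210}{81}>\frac{1192}{81}=\operatorname{Var}\hat Z_B.$$

Here marginalisation increases the variance.

## VII. Summary

The NS error shares the monotonicity of the divergence that Skilling used to approximate it. With unbiased weights, a problem whose posterior is deeper in $-\ln X$ is at least as hard under every convex loss, precisely when the schedule discards no live points. Marginalising, tempering and removing likelihood noise therefore never make the evidence less accurate, and neither does prolonging a standard run. With the conventional weights, the ordering by depth holds for non-decreasing convex losses and for the variance of an infinite run. It also holds for the average of Keeton's formula.

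Our results assume exact constrained sampling and a schedule fixed in advance, and they count points rather than the cost of drawing them. They do not cover the loss $\ln^2z$ itself, which is not convex, or the accuracy of posterior estimates.

## Appendix A: Concavity of the kernels

Let $0<a<b\le c\le1$ and $a+b\ge1$. Fix $x_0\in(0,1]$ and consider $f(x)=\kappa_{abc}(x,x_0)$. It is continuous and non-negative, with $f(0)=0$ and $f'(1)$ finite.

For $x\le x_0$, we have $f=x^c(x_0^a-x_0^b)$, which is concave. For $x\ge x_0$,

$$f''(x)=-x_0^c\big[a(1-a)x^{a-2}-b(1-b)x^{b-2}\big]\le0,$$

because $x^{a-2}\ge x^{b-2}$ and $a(1-a)-b(1-b)=(b-a)(a+b-1)\ge0$. At $x_0$ the slope drops by

$$x_0^{c-1}\big[(c-a)x_0^a-(c-b)x_0^b\big]\ge0.$$

Hence $f$ is concave.

The function $-xx_0\ln\max(x,x_0)$ is linear for $x\le x_0$ and concave for $x\ge x_0$. Its slope drops by $x_0$ at $x_0$, so it is concave too.

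## Appendix B: Monotonicity of $\chi$

Let $g(y_1,\dots,y_K)\in[0,1]$ be measurable and non-decreasing in each argument. Put $v_k=m_kw_k$ and $m_{K+1}=v_{K+1}=0$. The count $n(t)=\#\{k:Y_k\le t\}$ is a Markov process that jumps from $k-1$ to $k$ at rate $m_k$.

### 1. Construction

The mean of $g$ given the first $k$ depths is

$$h(y_1,\dots,y_k)=\mathbb E\,g\Big(y_1,\dots,y_k,\ y_k+\frac{\xi_{k+1}}{m_{k+1}},\ y_k+\frac{\xi_{k+1}}{m_{k+1}}+\frac{\xi_{k+2}}{m_{k+2}},\ \dots\Big). \tag{B1}$$

Given the earlier depths, the density of $Y_k$ at $t$ is $m_k$ times the probability that $n(t)=k-1$. Summing over $k$, we find that Eq. (16) holds with

$$\chi(t)=e^t\,\mathbb E\big[v_{n(t)+1}\,h(Y_1,\dots,Y_{n(t)},t)\big], \tag{B2}$$

where the term with $n(t)=K$ is zero.

For the unbiased weights, $v_1=1$, and $v_{n(t)+1}$ loses a fraction $1/m_k$ of its value at rate $m_k$. Thus $\mathbb E\,v_{n(t)+1}=e^{-t}$. Taking $g=1$ gives $\chi=1$, and so $\mathbb ER=\int p\,dy=1$.

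### 2. Moving one dead point

Let $u=t+\delta$ with $0<\delta\le1$. We condition on the run up to depth $t$, and compare its contributions to $e^{-t}\chi(t)$ and $e^{-t}\chi(u)$. If $n(t)=K$, both vanish. Otherwise let $n(t)=k-1$, let $\mathbf y$ denote the depths so far, and define

$$h_1=h(\mathbf y,u),\qquad h_2(s)=h(\mathbf y,s,u)\quad(t<s<u),$$

with $h_2=0$ if $k=K$. If we use the same $\xi_i$ in Eq. (B1), every argument of $g$ in $h_1$ is at least the corresponding argument in $h_2(s)$. Hence

$$0\le h_2(s)\le h_1\le1. \tag{B3}$$

Below, $C$ denotes constants that depend only on the schedule and the weights.

For $e^{-t}\chi(u)$, we keep only the cases with no death or one death in $(t,u]$. The contribution is at least

$$\begin{aligned}
&e^\delta\Big[e^{-m_k\delta}v_kh_1+\int_t^um_ke^{-m_k(s-t)-m_{k+1}(u-s)}\,v_{k+1}h_2(s)\,ds\Big]\\
&\qquad\ge v_k\big[1+(1-m_k)\delta\big]h_1+v_{k+1}m_k\int_t^uh_2(s)\,ds-C\delta^2.
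\end{aligned} \tag{B4}$$

The contribution to $e^{-t}\chi(t)$ is $v_kh(\mathbf y,t)$, in which the $k$th death is placed at $t$. There are three cases for the interval $(t,u]$.

- There is no further death, which has probability $e^{-m_{k+1}\delta}$. The process then continues from $u$ in state $k$. Moving the death at $t$ to $u$ cannot decrease $g$, so the conditional mean of $g$ is at most $h_1$.
- There is exactly one further death, at $s$, which has density at most $m_{k+1}$. The process continues from $u$ in state $k+1$. Moving the pair $(t,s)$ to $(s,u)$ cannot decrease $g$, so the conditional mean is at most $h_2(s)$.
- There are two or more further deaths, which has probability at most $C\delta^2$.

This contribution is therefore at most

$$v_k\Big[(1-m_{k+1}\delta)\,h_1+m_{k+1}\int_t^uh_2(s)\,ds\Big]+C\delta^2. \tag{B5}$$

Subtracting Eq. (B5) from Eq. (B4), the difference between the two contributions is at least

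$$\int_t^u\Big\{\alpha_k\big[h_1-h_2(s)\big]+\gamma_k\,h_2(s)\Big\}\,ds-C\delta^2, \tag{B6}$$

where

$$\alpha_k=v_k\,(m_{k+1}-m_k+1),\qquad\gamma_k=m_k\big[v_{k+1}-(m_k-1)w_k\big]. \tag{B7}$$

For $k<K$, Eq. (14) gives $\alpha_k\ge0$ and Eq. (15) gives $\gamma_k\ge0$. For $k=K$ both vanish, since $m_K=1$. By Eq. (B3), the integrand in Eq. (B6) is non-negative. Averaging over the run up to $t$,

$$\chi(t+\delta)\ge\chi(t)-Ce^t\delta^2.$$

Finally, we divide any interval $[t_1,t_2]$ into $J$ equal steps and add these inequalities. The total error is $\mathcal O(1/J)$, so $\chi(t_2)\ge\chi(t_1)$.

## Appendix C: Schedules that discard points

Take unbiased weights with $m_k\ge2$ for $k<K$, and suppose that $m_{i+1}<m_i-1$ for some $i<K$. Then $\alpha_i<0$ and every $\gamma_k=0$. The remaining weights $\hat X_j=\sum_{k>j}w_k$ decrease strictly from $\hat X_0=1$ to $\hat X_K=0$.

Let $g$ be the indicator of the event $n(1)\le i$. For $t<1$, write

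$$P_j(t)=\Pr[n(t)=j],\qquad H_k(t)=\Pr[n(1)\le i\mid n(t)=k],$$

with $P_{-1}=H_{K+1}=0$. Equation (B2) becomes $\chi=e^t\sum_kv_kP_{k-1}H_k$. The forward and backward equations are

$$P_j'=m_jP_{j-1}-m_{j+1}P_j,\qquad H_k'=m_{k+1}(H_k-H_{k+1}).$$

Substituting them and using $\gamma_k=0$, we get

$$\chi'(t)=e^t\sum_{k=1}^K\alpha_k\,P_{k-1}(t)\,\big[H_k(t)-H_{k+1}(t)\big]. \tag{C1}$$

As $t\uparrow1$, the bracket tends to one for $k=i$ and to zero otherwise. Hence $\chi'(1-)=e\,\alpha_iP_{i-1}(1)<0$, and $\chi$ is strictly decreasing on $(1-2\tau,1)$ for some $0<\tau<1/2$.

Choose $r$ with $\hat X_{i+1}<r<\hat X_i$, and $\epsilon$ with $0<\epsilon<r-\hat X_{i+1}$. As functions of $y$, define

$$L_B=\mathbb 1[y>1]+\epsilon\,\mathbb 1[1-\tau<y\le1],\qquad L_A=\mathbb 1[y>1]+\epsilon\lambda\,\mathbb 1[1-2\tau<y\le1],$$

where $\lambda\in(0,1)$ is chosen to make the evidences equal. Then $L_A$ is $L_B$ averaged over the shell $1-2\tau<y\le1$, so $A\preceq B$.

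Both estimates lie between $\hat X_{n(1)}$ and $\hat X_{n(1)}+\epsilon$. Each therefore exceeds $r$ exactly when $g=1$. By Eq. (16),

$$\mathbb E(\hat Z_B-r)_+-\mathbb E(\hat Z_A-r)_+=\int_{1-2\tau}^1\chi(y)\,e^{-y}\,(L_B-L_A)\,dy.$$

The function $e^{-y}(L_B-L_A)$ is negative on the first half of this interval, positive on the second half, and integrates to zero. Since $\chi$ is strictly decreasing there, the right-hand side is negative. Thus Eq. (18) fails for the convex loss $\phi(z)=(z-r/Z)_+$.
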